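# A Short Proof of the Strength of the Multi-Commodity Flow Formulation for Wastewater Treatment Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Li proved that the McCormick relaxation of their multi-commodity flow formulation for wastewater treatment networks is at least as strong as that of the contaminant flow formulation. The result assumes nonnegative commodity compositions, consistent variable bounds, and McCormick inequalities for every bilinear term, including those of the null commodity. We prove it in a few lines under the same assumptions. Once the split fractions are fixed, the feeds, bounds and flows of any one species form a vector in a convex cone, and this cone is the same for all species. Contaminants and total flow are nonnegative combinations of commodities, so they inherit all network constraints at once.

*Keywords:* Wastewater treatment, Multi-commodity flow, McCormick relaxation, Convex cone

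## 1. Introduction

The design of a wastewater treatment network (WWTN) is a nonconvex problem, because a splitter multiplies an unknown flow by an unknown split fraction. Global solvers obtain lower bounds by replacing each such product with the four inequalities of McCormick [1]. Equivalent formulations can give different bounds, so it is useful to know when one always does at least as well as another.

Such comparisons are well developed for pooling problems. Tawarmalani and Sahinidis [2] showed that the pq-formulation is at least as strong as the p-formulation. Alfaki and Haugland [3] obtained a corresponding result for a multi-commodity flow formulation of the generalized pooling problem, and Boland et al. [4] compared further choices of commodities. The benefit of distributing a product over a sum before relaxing it was studied by Tawarmalani et al. [5] under the name of product disaggregation. Dey et al. [6] related McCormick inequalities on split fractions to convex hulls of rank-one sets.

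Cheng and Li [7] introduced a multi-commodity flow (MCF) formulation for the WWTN problem. Their main theorem, Proposition 3 of [7], states that its relaxation is at least as strong as that of the contaminant flow (C) formulation when the bounds are consistent. They convert commodity flows into contaminant flows and then go through the 21 constraint families of the relaxed C formulation. This is the only earlier proof known to us. Cheng's thesis [8] contains related comparisons, but we have not had access to its full text.

The contribution of this paper is a simpler proof of that theorem. We keep the conversion map of Cheng and Li, but apply it to a single vector that holds the feeds and bounds together with the flows. Treating constants as coordinates is the standard device of homogenization. Here it reduces 16 of the 21 families, including all eight McCormick families, to the fact that a convex cone is closed under nonnegative combinations. Four more families are identical in the two problems. Only the treatment equation needs a calculation, which takes one line.

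Section 2 states the two relaxations, and Section 3 proves the theorem. Section 4 uses an example to settle the reading of one index range in [7], and Section 5 concludes. The appendix matches our constraints with those of [7].

## 2. Problem Statement

### 2.1. Problem Description

Let $S_I$, $T$ and $M_O$ be the sets of inlet splitters, treatment units and outlet mixers. Each unit $t$ has one mixer before it and one splitter after it, and we label both by $t$. The set of splitters is then $S=S_I\cup T$, and the set of mixers is $M=T\cup M_O$. The split fractions range over

$$X=\Big\{x\in[0,1]^{S\times M}:\ \sum_{m\in M}x_{s,m}=1\quad\forall s\in S\Big\}.$$

Both relaxations are built from the same bounds $\underline x_{t,m}$ and $\bar x_{t,m}$ on these fractions.

Let $C$ be the set of contaminants. Inlet splitter $s$ receives a total flow $\beta_s$, which carries a flow $\alpha_{c,s}$ of contaminant $c$. Unit $t$ has a variable throughput $F_t$ and removes the fraction $\gamma_{t,c}$ of contaminant $c$. We put $R_t=\operatorname{diag}(1-\gamma_{t,c})_{c\in C}$. Given the concentration limits $\theta^{IN}_{t,c}$ and $\theta^{OUT}_c$, the flow of $c$ into mixer $m$ may not exceed

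$$q_{m,c}(F)=\begin{cases}\theta^{IN}_{m,c}\,F_m, & m\in T,\\[2pt] \theta^{OUT}_c\sum_{s\in S_I}\beta_s, & m\in M_O.\end{cases}$$

A commodity $v\in V$ is a mixture in which contaminant $c$ has concentration $\lambda_{c,v}$. The null commodity $v_0$ is clean water, and $V_0=V\cup\{v_0\}$. In [7], the matrix $\Lambda=(\lambda_{c,v})_{c\in C,\,v\in V}$ is invertible, and unit $t$ acts on commodities through $R'_t=\Lambda^{-1}R_t\Lambda$. Since concentrations are nonnegative,

$$\Lambda\ge 0\ \text{ entrywise},\qquad \Lambda R'_t=R_t\Lambda\quad\forall t\in T. \tag{1}$$

We use no other property of these matrices.

### 2.2. The Network Constraints

A *species* is a contaminant, a commodity, or the total flow, which we index by $*$. The *profile* of a species is the vector

$$w=\big(\underbrace{a_s,\ \ell_t,\ u_t}_{\text{data } d}\,;\ \underbrace{f_{s,m},\ f^i_t,\ f^o_t}_{\text{flows}}\big).$$

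Here $a_s$ is the feed at $s\in S_I$, and $f_{s,m}$ is the flow from $s\in S$ to $m\in M$. The flows into and out of unit $t$ are $f^i_t$ and $f^o_t$, and $\ell_t,u_t$ are the bounds on $f^o_t$.

For $x\in X$, let $K(x)$ be the set of all vectors $w$, with both data and flows free, that satisfy the following for every $t\in T$ and $m\in M$:

$$
\begin{aligned}
f_{s,m}&=x_{s,m}\,a_s\qquad\forall s\in S_I, &&\text{(N-1)}\\
f^i_t&=\textstyle\sum_{s\in S}f_{s,t}, &&\text{(N-2)}\\
f^o_t&=\textstyle\sum_{m'\in M}f_{t,m'}, &&\text{(N-3)}\\
\ell_t&\le f^o_t\le u_t, &&\text{(N-4)}\\
f_{t,m}&\ge \bar x_{t,m}f^o_t+(x_{t,m}-\bar x_{t,m})\,u_t, &&\text{(N-5)}\\
f_{t,m}&\ge \underline x_{t,m}f^o_t+(x_{t,m}-\underline x_{t,m})\,\ell_t, &&\text{(N-6)}\\
f_{t,m}&\le \underline x_{t,m}f^o_t+(x_{t,m}-\underline x_{t,m})\,u_t, &&\text{(N-7)}\\
f_{t,m}&\le \bar x_{t,m}f^o_t+(x_{t,m}-\bar x_{t,m})\,\ell_t. &&\text{(N-8)}
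\end{aligned}
$$

These are constraints of [7] with the species subscript dropped. The last four are the McCormick inequalities for $f_{t,m}=x_{t,m}f^o_t$.

### 2.3. The Two Relaxations

We write $w_k$, $d_k$, $f_{s,m,k}$ and so on for species $k$. In both problems the data $d_k$ are prescribed, and the variables are $x$, $F$ and the flows. In particular, $a_{s,*}=\beta_s$ and $a_{s,c}=\alpha_{c,s}$, while $\ell_{t,*}$ and $u_{t,*}$ are the bounds on $F_t$. A subscript $C$ or $V$ denotes the column vector over that set.

**The R-C Formulation**

$$
\begin{aligned}
\min\quad&\textstyle\sum_{t\in T}F_t\\
\text{s.t.}\quad& x\in X,\quad w_k\in K(x) &&\forall k\in C\cup\{*\} &&\text{(A-1)}\\
& f^i_{t,*}=f^o_{t,*}=F_t &&\forall t\in T &&\text{(A-2)}\\
& f^o_{t,C}=R_t\,f^i_{t,C} &&\forall t\in T &&\text{(A-3)}\\
& \textstyle\sum_{s\in S}f_{s,m,c}\le q_{m,c}(F) &&\forall m\in M,\ c\in C &&\text{(A-4)}
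\end{aligned}
$$

**The R-MCF Formulation**

$$
\begin{aligned}
\min\quad&\textstyle\sum_{t\in T}F_t\\
\text{s.t.}\quad& x\in X,\quad w_v\in K(x) &&\forall v\in V_0 &&\text{(B-1)}\\
& \textstyle\sum_{v\in V_0}f^i_{t,v}=\sum_{v\in V_0}f^o_{t,v}=F_t &&\forall t\in T &&\text{(B-2)}\\
& f^o_{t,V}=R'_t\,f^i_{t,V} &&\forall t\in T &&\text{(B-3)}\\
& \textstyle\sum_{s\in S}\sum_{v\in V}\lambda_{c,v}f_{s,m,v}\le q_{m,c}(F) &&\forall m\in M,\ c\in C &&\text{(B-4)}\\
& \ell_{t,*}\le F_t\le u_{t,*} &&\forall t\in T &&\text{(B-5)}
\end{aligned}
$$

The display of (R-MCF) in [7] prints the McCormick inequalities for $v\in V$. Both the verbal definition and the proof in [7] include $v_0$, and we do the same. Section 4 shows that the theorem would otherwise be false.

## 3. The Strength of the Multi-Commodity Flow Formulation

The two problems must describe the same feeds and use consistent bounds. In our notation, the six conditions (PCC-1), (PCC-2) and (BC-1)–(BC-4) of [7] are exactly

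$$d_*=\sum_{v\in V_0}d_v,\qquad d_c=\sum_{v\in V}\lambda_{c,v}\,d_v\quad\forall c\in C. \tag{2}$$

The bounds are otherwise arbitrary, so the result is not limited to the root node of a branch-and-bound search. We write $Obj$ for an optimal value, with $Obj=+\infty$ for an infeasible problem.

**Proposition 1** (Cheng and Li [7, Proposition 3])**.** *Assume (1) and (2). For each feasible point of (R-MCF), there is a feasible point of (R-C) with the same $x$ and $F$. Consequently,*

$$Obj_{R\text{-}MCF}\ \ge\ Obj_{R\text{-}C}.$$

*Proof.* Take a feasible point of (R-MCF), keep its $x$ and $F$, and set

$$w_*=\sum_{v\in V_0}w_v,\qquad w_c=\sum_{v\in V}\lambda_{c,v}\,w_v\quad\forall c\in C. \tag{3}$$

By (2), these profiles have the prescribed data.

With $x$ fixed, every term in (N-1)–(N-8) is a constant times an entry of $w$, so $K(x)$ is a convex cone. It contains every $w_v$, and hence also the nonnegative combinations $w_*$ and $w_c$. This is (A-1).

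Under (3), constraints (A-2) and (A-4) are the same statements as (B-2) and (B-4). Finally, (3), (B-3) and (1) give

$$f^o_{t,C}=\Lambda f^o_{t,V}=\Lambda R'_t f^i_{t,V}=R_t\Lambda f^i_{t,V}=R_t f^i_{t,C},$$

which is (A-3). $\square$

Note that the coefficients of the McCormick inequalities play no role. The proof holds word for word if $K(x)$ is replaced by any convex cone common to all species. For example, one may add nonnegativity of all flows to both problems, or restore the bilinear equations $f_{t,m}=x_{t,m}f^o_t$ in both. The proof also never inverts $\Lambda$, so it covers any number of commodities for which (1) and (2) hold.

The cone also takes care of the strengthening constraints (C-10) and (C-11). In [7] they are justified through the bilinear equations, which a relaxed point need not satisfy. Here they are instances of (N-3) and need no separate argument.

## 4. A Simple Example for the Null Commodity

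This example is not part of the proof. It shows that the McCormick inequalities for $v_0$ cannot be omitted.

Take one inlet splitter $s$, one unit $t$, one outlet mixer $m$, one contaminant $c$, and $V=\{v_1\}$. Let $\lambda_{c,v_1}=1$, $\gamma_{t,c}=1/2$, $\theta^{IN}_{t,c}=2$ and $\theta^{OUT}_c=1/2$. The data $(a_s,\ell_t,u_t)$ are

$$d_{v_1}=d_c=(4,0,2),\qquad d_{v_0}=(0,0,4),\qquad d_*=(4,0,6),$$

so (1) and (2) hold with $R'_t=1/2$. Set the lower and upper bounds on $x_{t,t}$ and $x_{t,m}$ all equal to $1/2$. Then (N-6) and (N-8) force $f_{t,t}=f_{t,m}=f^o_t/2$.

In (R-C), write $p=x_{s,t}$ and $h=f^o_{t,c}$. The contaminant balance at the unit is $2h=4p+h/2$, so the discharge is $4(1-p)+h/2=4-h$. The discharge limit gives $h\ge2$, and (N-4) gives $h\le 2$. Thus $h=2$ and $p=3/4$. The total balance $F_t=4p+F_t/2$ now gives $F_t=6$. This point is feasible, so $Obj_{R\text{-}C}=6$.

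In (R-MCF), take $x_{s,t}=3/4$, $x_{s,m}=1/4$, $x_{t,t}=x_{t,m}=1/2$, $F_t=4$, and the following flows.

| | $f_{s,t}$ | $f_{s,m}$ | $f_{t,t}$ | $f_{t,m}$ | $f^i_t$ | $f^o_t$ |
|---|---|---|---|---|---|---|
| $v_1$ | 3 | 1 | 1 | 1 | 4 | 2 |
| $v_0$ | 0 | 0 | 0 | 2 | 0 | 2 |

This point has objective value $4<6$, and it satisfies every constraint except the McCormick inequalities for $v_0$. To obtain an example with unequal removal ratios, add a second contaminant with a different ratio and its own single-contaminant commodity, both with zero data.

## 5. Concluding Remarks

For fixed split fractions, the two relaxations place every species in the same convex cone. With nonnegative compositions and consistent bounds, the theorem of Cheng and Li is therefore a statement of superposition. A comparison of this kind needs attention only at the constraints that couple different species, which here are the throughput, treatment and quality constraints.

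## References

[1] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems, *Mathematical Programming* 10 (1976) 147–175.

[2] M. Tawarmalani, N. V. Sahinidis, *Convexification and Global Optimization in Continuous and Mixed-Integer Nonlinear Programming*, Kluwer, 2002.

[3] M. Alfaki, D. Haugland, A multi-commodity flow formulation for the generalized pooling problem, *Journal of Global Optimization* 56 (2013) 917–937.

[4] N. Boland, T. Kalinowski, F. Rigterink, New multi-commodity flow formulations for the pooling problem, *Journal of Global Optimization* 66 (2016) 669–710.

[5] M. Tawarmalani, S. Ahmed, N. V. Sahinidis, Product disaggregation in global optimization and relaxations of rational programs, *Optimization and Engineering* 3 (2002) 281–303.

[6] S. S. Dey, B. Kocuk, A. Santana, A study of rank-one sets with linear side constraints and application to the pooling problem, arXiv:1902.00739 (2019).

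[7] X. Cheng, X. Li, A multi-commodity flow formulation for the optimal design of wastewater treatment networks, *Computers & Chemical Engineering* 134 (2020) 106681.

[8] X. Cheng, *Formulations and Solution Methods for Global Optimization of the Pooling Problem and Its Extensions*, thesis, Queen's University.

## Appendix: Correspondence with the Constraints of Cheng and Li [7]

Section 2 only renames the quantities in [7]. The symbols $F^T_t$, $F_{s,m}$ and $f_{v,si}$ there are $F_t$, $f_{s,m,*}$ and $a_{s,v}$ here. The bounds $\underline f^o,\bar f^o$ and $\underline F^T,\bar F^T$ are $\ell,u$ for the relevant species. Constraint (A-2) introduces $f^i_{t,*}$ and $f^o_{t,*}$ as two further names for $F^T_t$. The table lists every constraint of the two relaxations in [7], together with the conditions on the data.

| This paper | (R-C), total flow | (R-C), contaminants | (R-MCF) |
|---|---|---|---|
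| $x\in X$ | C-6, C-16 | C-6, C-16 | MCF-4, MCF-14 |
| N-1 | C-2 | C-3 | MCF-2 |
| N-2 | C-8 | C-7 | MCF-5 |
| N-3 | C-10 | C-11 | MCF-11 |
| N-4 | R-C15 | R-C14 | R-MCF12, R-MCF13 |
| N-5 to N-8 | R-C5-1 to R-C5-4 | R-C4-1 to R-C4-4 | R-MCF3-1 to R-MCF3-4 |
| A-2, B-2 | naming only | | MCF-6, MCF-8 |
| A-3, B-3 | | C-9 | MCF-7 |
| A-4, B-4 | | C-12, C-13 | MCF-9, MCF-10 |
| B-5 | | | R-MCF15 |
| Eq. (2) | PCC-1, BC-3, BC-4 | PCC-2, BC-1, BC-2 | |
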